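# Coherent $n$-step exchangeable specifications for random covariance matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes linear adjustment of the covariance matrices of a time series rests on a few inner products between random matrices, and these may be specified directly. The question considered here is which specifications can hold for matrices that are non-negative definite. For an $n$-step exchangeable sequence, the inner products and the spectral measure must be non-negative. These conditions are shown to be sufficient precisely when $n\le 2$, whatever the size of the matrices. For quadratic products of $r$-dimensional vectors a trace condition must be added, and the conditions are then sufficient precisely when $n=1$, or when $n=2$ and $r\le2$. For large $n$, they can understate the necessary variability by an arbitrarily large factor. The results are illustrated with a dynamic linear model for sales.

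## 1 Introduction

A Bayes linear analysis asks for only a few prior judgements, and it is important to know which of them may be held together. Wilkinson and Goldstein (1995) learn about the covariance matrices of a dynamic linear model from quadratic products of the differenced series. They treat each product as one vector in an inner-product space, where the products form 2-step and 3-step exchangeable sequences, and they suggest specifying the inner products directly. Any valid inner product allows their adjustment to be computed. However, the vectors stand for non-negative definite matrices, and there may be no such matrices with the specified inner products. The conditions under which they exist do not appear to have been studied for these sequences.

For non-negative scalars, the possible matrices of product moments are the *completely positive* matrices. Non-negative definiteness and non-negative entries characterise these only up to order four (Maxfield and Minc 1962). Emery and Lantuéjoul (2026) discuss the corresponding problem for random fields. Explicit sufficient conditions are available for diagonally dominant matrices (Kaykobad 1987) and for narrow bands (Cao, McLaren and Plosker 2020), but an $n$-step exchangeable specification is constant and positive outside its band. Negatively correlated scalars can be obtained from the gambling process of Aldous, Lanoue and Salez (2015), on which our constructions build.

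With matrices in place of scalars, we obtain the *completely positive semidefinite* cone of Laurent and Piovesan (2015). This cone also has constraints beyond the evident ones (Frenkel and Weiner 2014). It is strictly larger than the completely positive cone (Fawzi et al. 2015), so an obstruction for scalars need not be an obstruction for matrices. For sequences of zeros and ones, Kuna, Lebowitz and Speer (2007) find extra constraints already in the 2-step case.

In this paper, we determine exactly when the evident conditions suffice. For general non-negative definite matrices they suffice for two steps and fail for three, in every dimension. For quadratic products they suffice for one step, and for two steps in dimensions one and two, and fail in all other cases. The main new ingredients are two obstructions. One is an inequality for sequences of matrices of any size, and the other concerns nine vectors in three dimensions. We also show that a coherent 2-step specification need not arise from any mixture of 1-dependent sequences.

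We illustrate the conditions using the sales model of Wilkinson and Goldstein (1995).

## 2 Direct specifications

### 2.1 The general problem

For real random $r\times r$ matrices, put
$$(A,B)=\mathrm E(\mathrm{Tr}[AB^{\rm T}]),\qquad \|A\|^2=(A,A).$$
An *$n$-step specification* consists of a non-zero, non-negative definite matrix $e$ and numbers $d_0,\dots,d_{n-1},c$. We put $d_k=c$ for $k\ge n$. A sequence $Y_1,Y_2,\dots$ *realises* the specification if
$$\mathrm E(Y_t)=e,\qquad (Y_s,Y_t)=d_{|s-t|}\qquad\forall s,t.$$
This is generalised second-order $n$-step exchangeability for a single sequence. No stationarity is assumed beyond these moments. Note that an $n$-step specification is also an $(n+1)$-step specification.

**Definition 1.** A specification is *coherent* if it is realised by non-negative definite random matrices. It is *product coherent* if it is realised by matrices $Y_t=x_tx_t^{\rm T}$, where the $x_t$ are random vectors.

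For fixed $e$, each of these classes is convex, since we may choose at random between two realisations.

There are three evident necessary conditions. Put
$$f(\lambda)=d_0-c+2\sum_{k=1}^{n-1}(d_k-c)\cos k\lambda .$$
The spectral measure of the sequence $Y_t-e$ has an atom $c-\|e\|^2$ at zero and density $f/2\pi$. Hence we have a valid, possibly degenerate, inner product if and only if
$$c\ge\|e\|^2,\qquad f(\lambda)\ge0\quad\forall\lambda. \tag{1}$$
A product of two non-negative definite matrices has non-negative trace, so coherence also requires
$$d_k\ge0\quad\forall k. \tag{2}$$
We call a specification satisfying (1) and (2) *doubly non-negative*. Finally, a quadratic product has $d_0=\mathrm E|x_t|^4$ and $\mathrm{Tr}\,e=\mathrm E|x_t|^2$. Product coherence therefore requires
$$d_0\ge(\mathrm{Tr}\,e)^2. \tag{3}$$
We ask whether anything more is needed.

### 2.2 Example

Wilkinson and Goldstein model the sales of six brands by $X_t=\Theta_t+\nu_t$ and $\Theta_t=\Theta_{t-1}+\omega_t$. The products $\omega_t\omega_t^{\rm T}$ and $\nu_t\nu_t^{\rm T}$ are 1-step exchangeable, with expectations $W$ and $V$. Summing their elementwise specifications gives the following values.

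| Sequence | $\mathrm{Tr}\,e$ | $\lVert e\rVert^2$ | $c$ | $d_0-c$ |
|---|---|---|---|---|
| $\omega_t\omega_t^{\rm T}$ | 24 | 126 | 156.375 | 630 |
| $\nu_t\nu_t^{\rm T}$ | 216 | 8256 | 8436 | 45000 |

The quadratic products of the differences $X_t-X_{t-1}$ are 2-step exchangeable, with $e=W+2V$, $\mathrm{Tr}\,e=456$ and $c=36876.375$. A direct specification for this sequence is a choice of $d_0$ and $d_1$.

## 3 Constructing coherent sequences

### 3.1 Fair gambles

Let $\{y_u\}$ be a countable collection of non-negative random quantities with finite second moments. A *round* is defined by a set of disjoint pairs of indices and a probability $p$. Given the $y_u$, each pair $\{u,v\}$ independently plays with probability $p$. If it plays, one member receives $y_u+y_v$ and the other receives zero, and $u$ wins with probability $y_u/(y_u+y_v)$. Nothing happens if both are zero. In particular, a quantity which is zero remains zero.

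The following calculation is essentially Lemma 2.6 of Aldous, Lanoue and Salez (2015).

**Lemma 2.** *For each pair $\{u,v\}$, a round subtracts $p\,\mathrm E(y_uy_v)$ from $\mathrm E(y_uy_v)$ and adds the same amount to each of $\mathrm E(y_u^2)$ and $\mathrm E(y_v^2)$. All other first and second moments are unchanged.*

*Proof.* Condition on the old values. Each new value has the old value as its mean, and two quantities which do not form a pair are independent. If $\{u,v\}$ plays, then the new product is zero, and the new value at $u$ has mean square $(y_u+y_v)y_u$. $\square$

Gambles supply negative correlations. Positive correlations come from shared summands, as in the usual treatment of diagonally dominant matrices. In all constructions we let $t$ range over the integers.

**Lemma 3.** *Suppose that $\beta_1,\dots,\beta_{n-1}\ge-1$ and $\alpha\ge2\sum_k|\beta_k|$. Then there are non-negative scalars $y_t$ with mean 1, variance $\alpha$, covariance $\beta_k$ at lag $k$ for $1\le k<n$, and covariance zero at greater lags.*

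*Proof.* Take independent non-negative quantities $\eta_{kt}$, $0\le k<n$, each with mean $1/(2n-1)$. Let the variance be $\alpha-2\sum_j|\beta_j|$ for $k=0$, and $\max(\beta_k,0)$ for $k\ge1$. Gamma variables and constants will serve. Put
$$y_t=\eta_{0t}+\sum_{k=1}^{n-1}(\eta_{kt}+\eta_{k,t-k}).$$
This has mean 1, lag $k$ covariance $\max(\beta_k,0)$, and variance $\alpha-2\sum_{\beta_k<0}|\beta_k|$.

Now take in turn each $k$ with $\beta_k<0$. The product moment at this lag is 1. Divide the pairs $\{t,t+k\}$ into two classes by the parity of $\lfloor t/k\rfloor$, so that each time belongs to exactly one pair of each class. Play a round on each class with $p=|\beta_k|$. By Lemma 2, the lag $k$ covariance becomes $\beta_k$, the variance rises by $2|\beta_k|$, and no other first or second moment changes. $\square$

### 3.2 Passing to matrix objects

Write $e=\sum_{i=1}^q\mu_iv_iv_i^{\rm T}$, where the $v_i$ are orthonormal and the $\mu_i$ are positive. Put
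$$D=\max\{c,(\mathrm{Tr}\,e)^2\}.$$
We first construct the underlying matrix which the sequence is to identify.

**Lemma 4.** *If $c\ge\|e\|^2$, there is a random matrix $M=\sum_{i=1}^q m_iv_iv_i^{\rm T}$, with all $m_i\ge0$, such that*
$$\mathrm E(M)=e,\qquad \|M\|^2=c,\qquad \mathrm E[(\mathrm{Tr}\,M)^2]=D.$$

*Proof.* Let $\tau=\mathrm{Tr}\,e$, and let $M_1$ equal $\tau v_iv_i^{\rm T}$ with probability $\mu_i/\tau$. Then $M_1$ has mean $e$, trace $\tau$ and squared norm $\tau^2$. If $c\le\tau^2$, choose at random between $e$ and $M_1$ with the appropriate probability. If $c>\tau^2$, multiply $M_1$ by an independent non-negative scalar with mean 1 and mean square $c/\tau^2$. $\square$

**Theorem 5.** *Suppose that $c\ge\|e\|^2$ and that (2) holds. Put $B=2\sum_{k=1}^{n-1}|d_k-c|$.*

*(i) If $d_0\ge c+B$, the specification is coherent.*

*(ii) If $d_0\ge D+B$, the specification is product coherent.*

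*Proof.* Put $\beta_k=d_k/c-1$, and take $M$ from Lemma 4.

For (i), take $y_t$ from Lemma 3 with $\alpha=(d_0-c)/c$, independently of $M$, and put $Y_t=y_tM$.

For (ii), use $\alpha=(d_0-D)/c$. Take $q$ independent copies $y_t^{(i)}$ of the scalar sequence, independent of $M$, and put $y_{it}=m_iy_t^{(i)}$. For each $i<j$ in turn, play a round with $p=1$ on the pairs $\{(i,t),(j,t)\}$. Afterwards, at most one of $y_{1t},\dots,y_{qt}$ is non-zero, so that
$$Y_t=\sum_i y_{it}v_iv_i^{\rm T}$$
is a quadratic product. The rounds preserve means, and product moments between different times. Hence $\mathrm E(Y_t)=e$, and $(Y_s,Y_t)=d_{|s-t|}$ for $s\ne t$. Finally, Lemma 2 gives
$$\|Y_t\|^2=c(1+\alpha)+\sum_{i\ne j}\mathrm E(m_im_j)=c(1+\alpha)+D-c=d_0 .\qquad\square$$

For $n\le2$, the minimum of $f$ is $d_0-c-B$, so every doubly non-negative specification is coherent. The same holds for any $n$ if $d_k\le c$ for all $k\ge1$, since then $f(0)=d_0-c-B$.

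For $n=1$, part (ii) shows that (1) and (3) characterise product coherence. In this case the $Y_t$ which we have constructed are independent and identically distributed given $M$.

### 3.3 Example

Keep the values of $e$ and $c$ in Section 2.2. The specification for $\omega_t\omega_t^{\rm T}$ is product coherent if and only if $d_0-c\ge419.625$, and that for $\nu_t\nu_t^{\rm T}$ if and only if $d_0-c\ge38220$. Giving the realising vectors independent random signs makes them uncorrelated with mean zero, as the model requires.

The published values 630 and 45000 both pass, but the second has little room to spare. It is made up of six diagonal residual variances of 2500 and thirty off-diagonal ones of 1000. Lowering the latter to 750 would leave a valid inner product which no random vectors could have.

## 4 2-step exchangeable quadratic products

### 4.1 Positive dependence and low dimension

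For two steps, Theorem 5(ii) asks for more than the evident conditions. We can remove the excess in two cases.

**Theorem 6.** *A doubly non-negative 2-step specification satisfying (3) is product coherent if $d_1\ge c$, or if $e$ has rank at most 2.*

*Proof.* Fix $e$ and $c$, and take $M$ from Lemma 4. Put $a=d_0-c$, $b=d_1-c$ and $a_0=D-c$. Conditions (1)–(3) become
$$a\ge a_0,\qquad -\min(c,a/2)\le b\le a/2 .$$
By a *random pairing* we mean one of the two partitions of the integers into consecutive pairs, chosen by a fair coin.

For any $a\ge a_0$, Theorem 5 realises $(a,0)$ by products which are independent and identically distributed given $M$. Assign one such product to both members of each pair in a random pairing. This realises $(a,a/2)$, and convexity settles the case $b\ge0$.

If $e$ has rank 1, the matrices $y_tM$ of Theorem 5(i) are already products. Suppose that $e$ has rank 2. Then $a_0=2\mathrm E(m_1m_2)\le c$. By convexity, it remains to realise $(a_0,-a_0/2)$, and $(a,-c)$ for every $a\ge2c$.

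For the first of these, put $x^\pm=\sqrt{m_1}\,v_1\pm\sqrt{m_2}\,v_2$. The products of these vectors are $M\pm K$, where $K=\sqrt{m_1m_2}\,(v_1v_2^{\rm T}+v_2v_1^{\rm T})$ and $\|K\|^2=a_0$. Give each pair of a random pairing the values $M+K$ and $M-K$, in an independent, uniformly random order. This realises $(a_0,-a_0/2)$.

For the second, give each pair $\{2j,2j+1\}$ the values $2m_1v_1v_1^{\rm T}$ and $2m_2v_2v_2^{\rm T}$, again in independent random order. Write the result as $\sum_iy_{it}v_iv_i^{\rm T}$. For each $i$ separately, $y_{it}$ is distributed as the constant sequence $m_i$ after one round with $p=1$.

Now play a round with $p=1$ on all pairs $\{(i,2j+1),(i,2j+2)\}$. Zeros remain zero, so each matrix is still a product. By Lemma 2, $d_0=3c$, $d_1=0$ and $d_k=c$ for $k\ge2$, which is the point $(2c,-c)$. Multiplying the terms by independent, identically distributed non-negative scalars of mean 1 raises $a$ as far as we please and leaves $b$ unchanged. $\square$

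### 4.2 Three dimensions

Consider the 2-step specification
$$e=\tfrac13I_3,\qquad c=\tfrac13,\qquad d_1=0. \tag{4}$$
It satisfies (1)–(3) whenever $d_0\ge1$, and is then coherent by Theorem 5.

**Theorem 7.** *There is an $\varepsilon>0$ such that (4) is not product coherent for any $d_0<1+\varepsilon$.*

*Proof.* First suppose that $x_1,\dots,x_9$ have the required moments with $d_0=1$. All statements below hold almost surely, for indices in this range. Since $\mathrm E|x_t|^2=\mathrm E|x_t|^4=1$, the $x_t$ are unit vectors. Since $d_1=0$, consecutive vectors are orthogonal. Put $\kappa_t=(x_t\cdot x_{t+2})^2$, so that $0\le\kappa_t\le1$ and $\mathrm E(\kappa_t)=1/3$.

Let $w$ be a unit normal to $x_{t+1}$ and $x_{t+2}$. Then $x_t$ lies in the span of $x_{t+2}$ and $w$, while $x_{t+3}$ lies in the span of $x_{t+1}$ and $w$. Therefore
$$(x_t\cdot x_{t+3})^2=(1-\kappa_t)(1-\kappa_{t+1}).$$
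The left side has mean $1/3$, and the right side has mean $1/3+\mathrm E(\kappa_t\kappa_{t+1})$. Hence $\kappa_t\kappa_{t+1}=0$.

We next claim that
$$(x_t\cdot x_{t+4})^2=\kappa_{t+1}+\kappa_t\kappa_{t+2}. \tag{5}$$
If $\kappa_{t+1}=0$, then $x_{t+1},x_{t+2},x_{t+3}$ is an orthonormal basis. Expanding in this basis gives $x_t\cdot x_{t+4}=(x_t\cdot x_{t+2})(x_{t+2}\cdot x_{t+4})$. If $\kappa_{t+1}>0$, then $\kappa_t=\kappa_{t+2}=0$. In that case $(x_t,x_{t+1})$ and $(x_{t+4},x_{t+3})$ are orthonormal bases of the plane normal to $x_{t+2}$, so $(x_t\cdot x_{t+4})^2=(x_{t+1}\cdot x_{t+3})^2$. This proves (5), and taking expectations gives $\kappa_t\kappa_{t+2}=0$.

Thus at most one of any three consecutive $\kappa_t$ is non-zero. Their sum is at most 1 and has mean 1, so it equals 1. The $\kappa_t$ therefore run $1,0,0,1,0,0,\dots$ from some index $s\le3$. This determines the lines spanned by $x_s,x_{s+1},\dots$ successively as
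$$L_1,L_2,L_1,L_3,L_2,L_3,\;L_1,L_2,L_1,\dots$$
for three mutually orthogonal lines $L_1,L_2,L_3$. The pattern has period six, so $x_9=\pm x_3$. This contradicts $d_6=1/3$.

Now suppose that there were realisations with $d_0$ tending to 1. Then $|x_t|^2\to1$ in mean square, so the laws of $(x_1,\dots,x_9)$ are tight and the $|x_t|^4$ are uniformly integrable. A weak limit would give nine vectors of the kind just excluded. $\square$

For $r\ge4$, the analogous specification $e=I_r/r$, $c=1/r$, $d_0=1$, $d_1=0$ is product coherent. Holroyd and Liggett (2015, 2016) construct, for every $r\ge4$, a stationary sequence of $r$ equiprobable colours in which neighbours differ and non-neighbours are independent. We need only replace colours by coordinate vectors.

No stationary 1-dependent colouring exists with three colours (Holroyd, Schramm and Wilson 2017). Theorem 7 shows that the obstruction persists when colours are replaced by arbitrary directions in $\mathbb R^3$, and independence by a single moment condition at each lag.

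### 4.3 Example

For the differenced sales, $D=456^2=207936$. If $d_1\ge c$, Theorem 6 shows that a direct specification is product coherent exactly when
$$d_0\ge\max\{207936,\;2d_1-c\}.$$
If $0\le d_1<c$, then $d_0\ge207936$ is necessary and $d_0\ge207936+2(c-d_1)$ is sufficient. In particular, every such $d_1$ is allowed once $d_0\ge281689$.

## 5 3-step exchangeability

### 5.1 A further constraint

Suppose that no two consecutive terms of a non-negative scalar sequence are both positive. We shall see that $d_0\ge d_2+d_3$. In the case of equality the positive terms are, roughly speaking, equal in size and two or three places apart. This fixes their frequency, and so restricts $c$. To carry this reasoning over to matrices which need not commute, we construct a substitute for "the next non-zero term".

**Lemma 8.** *Let $Y_1,Y_2,\dots$ be non-negative definite random matrices of any size, with $(Y_s,Y_t)=d_{|s-t|}$ and $d_1=0$. Then*
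$$\Delta=d_0-d_2-d_3\ge0.$$
*Further, for $m\ge1$ put $\rho=m\sqrt{2d_0\Delta}$ and $s_m=m^{-2}\sum_{i,j=1}^md_{|i-j|}$. Then*
$$d_0-\rho\le\sqrt{(3d_0-d_2+\rho)\,s_m}. \tag{6}$$

*Proof.* If the product of two non-negative definite matrices has zero trace, then the product is zero. Hence $Y_tY_{t+1}=0$ almost surely. Let $P_t$ be the orthogonal projection onto the range of $Y_t$, so that $P_tY_{t\pm1}=0$. Define
$$U_t=Y_t+Y_{t+1}+Y_{t+2}(I-P_t),\qquad h_t=\|Y_{t+2}P_t\|^2\in[0,d_0].$$

Two matrices $A$ and $A'$ are orthogonal if $A^{\rm T}A'=0$ or $A'A^{\rm T}=0$. It follows that the three terms of $U_t$ are mutually orthogonal. The last has squared norm $d_0-h_t$, and so
$$\|U_t\|^2=3d_0-h_t,\qquad (U_t,Y_t)=(U_t,Y_{t+1})=d_0,\qquad (U_t,Y_{t+2})=d_0+d_2-h_t. \tag{7}$$

Next,
$$U_{t+1}-U_t=Y_{t+2}P_t+Y_{t+3}(I-P_{t+1})-Y_t .$$
The first two terms are orthogonal, because $Y_{t+2}Y_{t+3}=0$. Their squared norms are $h_t$ and $d_0-h_{t+1}$. Their inner products with $Y_t$ are $d_2$ and $d_3$, because $P_tY_t=Y_t$ and $P_{t+1}Y_t=0$. Therefore
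$$\|U_{t+1}-U_t\|^2=2\Delta+h_t-h_{t+1}. \tag{8}$$

The sum of (8) over $t=1,\dots,Nm$ is non-negative and at most $2Nm\Delta+d_0$. Since $N$ is arbitrary, $\Delta\ge0$. Moreover, some block of $m$ consecutive terms of this sum totals at most $2m\Delta+d_0/N$. Let the block start at $t$. By the Cauchy–Schwarz inequality,
$$\|U_{t+j}-U_t\|\le\delta_N=\sqrt{2m^2\Delta+md_0/N},\qquad 0\le j\le m.$$

Put $\rho_N=\delta_N\sqrt{d_0}$. From (7), for these $j$ we have
$$(U_t,Y_{t+j})\ge(U_{t+j},Y_{t+j})-\rho_N=d_0-\rho_N .$$
Also from (7), $d_2-h_t=(U_t-U_{t+1},Y_{t+2})\le\rho_N$, so that $\|U_t\|^2\le3d_0-d_2+\rho_N$. The average $\bar Y$ of $Y_t,\dots,Y_{t+m-1}$ has squared norm $s_m$. Hence
$$d_0-\rho_N\le(U_t,\bar Y)\le\sqrt{(3d_0-d_2+\rho_N)\,s_m}.$$
Letting $N\to\infty$ gives (6). $\square$

**Theorem 9.** *(i) A doubly non-negative 3-step specification is coherent if $d_2\le c$ or $d_1\ge c$.*

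*(ii) There is an absolute constant $\varepsilon_0>0$ with the following property. For every $r$, every $e$, every $\sigma\ge(\mathrm{Tr}\,e)^2$ and every $\varepsilon\in[0,\varepsilon_0)$, the 3-step specification*
$$(d_0,d_1,d_2,c)=\sigma\,(5+\varepsilon,\;0,\;3,\;2) \tag{9}$$
*satisfies (1)–(3) but is not coherent.*

*Proof.* (i) If $d_2\le c$, then $\min\{f(0),f(\pi)\}=d_0-c-B$, and Theorem 5 applies. Otherwise $d_2>c$ and $d_1\ge c$. By the Fejér–Riesz theorem,
$$f(\lambda)/c=|\theta_0+\theta_1e^{i\lambda}+\theta_2e^{2i\lambda}|^2$$
with real $\theta_j$. Comparing coefficients gives $\theta_0\theta_2>0$ and $\theta_1(\theta_0+\theta_2)\ge0$, so we may take all $\theta_j\ge0$. Let the $\eta_t$ be non-negative and independent of each other and of $M$, with variance 1 and mean $1/\sum_j\theta_j$. Then $Y_t=M\sum_j\theta_j\eta_{t-j}$ is a realisation.

(ii) Here $f(\lambda)=\sigma\{\varepsilon+(2\cos\lambda-1)^2\}$ and $d_0\ge c\ge(\mathrm{Tr}\,e)^2\ge\|e\|^2$, so (1)–(3) hold. Inequality (6) is homogeneous, so we may test it with $\sigma=1$. We have $\Delta=\varepsilon$ and, for $m\ge2$,
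$$s_m=2+\frac{m(3+\varepsilon)-4(m-1)+2(m-2)}{m^2}=2+\frac{1+\varepsilon}{m}.$$
At $\varepsilon=0$, (6) says that $25\le24+12/m$, which is false for $m=13$. For this $m$, both sides of (6) are continuous functions of $\varepsilon$ alone. The inequality therefore fails throughout some interval $[0,\varepsilon_0)$. $\square$

### 5.2 When the evident conditions suffice

We can now answer the question of Section 2.

**Theorem 10.** *Fix $n\ge1$ and $r\ge1$.*

*(i) Every doubly non-negative $n$-step specification for $r\times r$ matrices is coherent if and only if $n\le2$.*

*(ii) Every such specification which also satisfies (3) is product coherent if and only if $n=1$, or $n=2$ and $r\le2$.*

*Proof.* Sufficiency follows from Theorems 5 and 6. Theorem 9(ii) gives a counterexample to both statements for every $n\ge3$ and every $r$. For $n=2$ and $r\ge3$, border the matrix $e$ in (4) with zeros. Any realising vectors lie almost surely in the range of $e$, so Theorem 7 applies. $\square$

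### 5.3 Example

The incoherence of (9) is well concealed. Let $T$ be uniform on $\{0,\dots,11\}$. Put $y_t=\sqrt{12}$ if $t+T$ is congruent to $0$, $2$, $4$, $6$ or $9$ modulo 12, and $y_t=0$ otherwise. The product moments at lags 0 to 9 are
$$5,\,0,\,3,\,2,\,2,\,2,\,2,\,2,\,2,\,2 .$$
Thus the inner products which (9) assigns to any ten consecutive terms are attainable, even by scalars.

With four steps, failure is easier to see. The specification $(d_0,d_1,d_2,d_3,c)=(18,0,12,7,8)$ has $f(\lambda)=|1-2e^{i\lambda}+2e^{2i\lambda}-e^{3i\lambda}|^2$. It is doubly non-negative whenever $\|e\|^2\le8$, but Lemma 8 requires $d_0\ge19$.

## 6 Longer ranges of dependence

### 6.1 The size of the discrepancy

By Theorem 5, any doubly non-negative specification can be made coherent by raising $d_0$. No fixed factor is enough for this.

**Theorem 11.** *For every $K\ge1$ and every $e$, there is a doubly non-negative specification which is still incoherent when $d_0$ is replaced by $Kd_0$. The number of steps depends only on $K$.*

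*Proof.* Choose $0<\varepsilon<2/(3K)$. In the appendix we obtain a probability distribution $(p_k)$, supported on a finite set $S$ of positive cubes, such that
$$\sum_kp_k\cos k\lambda\ge-\varepsilon\quad\forall\lambda. \tag{10}$$
Put $n=2\max S+1$, $d_0=3\varepsilon$, $c=\varepsilon/(2n-1)$, and $d_k=p_k$ for $1\le k<n$. Then $f\ge3\varepsilon-2\varepsilon-(2n-1)c=0$. We show that non-negative definite matrices of any size with these values of $d_1,\dots,d_{n-1}$ must have $d_0\ge2$. Multiplying all of the numbers by a constant, to make $c\ge\|e\|^2$, then gives the theorem.

By Euler's case of Fermat's last theorem, two distinct members of $S\cup(-S)$ never differ by a cube. They also differ by less than $n$. So, for fixed $s$, the matrices $Y_t$ with $|t-s|\in S$ have mutually orthogonal ranges. With $P_t$ as in Lemma 8, this gives
$$\sum_{t:\,|t-s|\in S}\|Y_sP_t\|^2\le d_0 .$$
On the other hand,
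$$(Y_s,Y_t)=(Y_sP_t,P_sY_t)\le\tfrac12\left(\|Y_sP_t\|^2+\|Y_tP_s\|^2\right).$$
Summing over ordered pairs $s,t\le N$ with $|t-s|\in S$, where $N\geq n$, we get $2\sum_k(N-k)p_k\le Nd_0$. Letting $N\to\infty$ gives $d_0\ge2$. $\square$

### 6.2 Matrices and scalars

For $n\le2$, coherence depends on $e$ only through $\|e\|$, so matrices allow nothing which scalars do not. This is false for larger $n$. Our example adapts the pentagon of Fawzi et al. (2015).

**Theorem 12.** *There is a product coherent 5-step specification with $e=I_2$ whose numbers $d_k$ are not the product moments of any non-negative scalar sequence.*

*Proof.* Cut the integers into blocks of five, with a uniformly random offset. Give each block an independent uniform angle $\phi$, and an independent $\xi\ge0$ with mean 1 and mean square $A$. Let the $j$th matrix in the block be $2\xi u_ju_j^{\rm T}$, where $u_j$ is the unit vector at angle $\phi+2\pi j/5$. Then $e=I_2$, $c=2$ and
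$$d_k=4Ag_k+2k/5,\qquad g_k=(1-k/5)\cos^2(2\pi k/5),\qquad 0\le k\le4.$$

For non-negative weights on a triangle-free graph, the sum of the products over the edges is at most a quarter of the squared total weight (Motzkin and Straus 1965). The graph joining times two or three apart is triangle-free. A scalar sequence would therefore satisfy
$$\sum_{s,t=1}^Nd_{|s-t|}-4(N-2)d_2-4(N-3)d_3\ge0 .$$
The coefficient of $4A$ on the left is
$$N(g_0+2g_1-2g_2-2g_3+2g_4)+O(1)=N(1-\sqrt5/2)+O(1).$$
Fix $N$ so that this is negative, and then take $A$ large. $\square$

## 7 Comparison with probabilistic models

Every coherent 1-step specification is realised by a mixture of independent, identically distributed sequences. The natural counterpart for two steps is a *1-dependent model*. By this we mean that, given some parameter, the sequence is strictly stationary and the terms before any time are independent of the terms after it. The products of the differenced sales have this form when the error pairs $(\omega_t,\nu_t)$ are conditionally independent and identically distributed.

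To compare the two notions, consider 2-step specifications with $c\ge\|e\|^2$ and
$$d_0+2d_1=3c,\qquad 0\le d_1\le c. \tag{11}$$
These are the doubly non-negative specifications with $f(0)=0$, and all of them are coherent.

We use Theorem 1.1 of Janson (2015). It says that if a strictly stationary 1-dependent scalar sequence $z_t$ has finite variance and $\mathrm{Var}(z_1+\dots+z_N)=o(N)$, then $z_t-\mathrm E(z_t)=Z_t-Z_{t-1}$, where the $Z_t$ are independent and identically distributed with finite variance.

**Theorem 13.** *Suppose that (11) holds.*

*(i) For $r=1$, there is a non-negative 1-dependent model if and only if $d_1\ge3c/4$.*

*(ii) For any $r$, a non-negative definite 1-dependent model requires $d_1\ge c/2$. No larger constant is valid for all $r$.*

*Proof.* Let $M$ be the mean of $Y_t$ given the parameter, and put $R_t=Y_t-M$. Then $\|M\|^2=c$. The conditional spectral density of $R_t$ at zero is non-negative and has expectation zero, so it vanishes almost surely. Conditionally, Janson's theorem therefore applies to every linear combination of the entries of $Y_t$.

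(i) We have $Y_t=M+Z_t-Z_{t-1}\ge0$, so the conditional support of $Z_t$ has diameter at most $M$. Its conditional variance is thus at most $M^2/4$. The expectation of this variance is $c-d_1$, so $c-d_1\le c/4$. Conversely, if $d_1\ge3c/4$, take $M$ from Lemma 4 and put $Y_t=M(1+Z_t-Z_{t-1})$, where the $Z_t$ are independent and equally likely to be $\pm\sqrt{1-d_1/c}$.

(ii) Conditionally, every linear combination of the entries of $R_t$ has a symmetric distribution. By the Cramér–Wold theorem, $-R_t$ has the same conditional law as $R_t$. Hence both $M+R_t$ and $M-R_t$ are non-negative definite, and
$$0\le(M+R_t,M-R_t)=c-(d_0-c)=2d_1-c .$$

For sharpness, take anticommuting real symmetric matrices $\Gamma_1,\dots,\Gamma_m$ with $\Gamma_i^2=I$. Such matrices exist for $r=2^m$. Let the $Z_t$ be independent and uniform on $\{\Gamma_i/\sqrt2\}$. Then $(Z_t-Z_{t-1})^2$ is $0$ or $I$, so $Y_t=I+Z_t-Z_{t-1}$ is non-negative definite. It satisfies (11), with $c=r$ and
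$$c-d_1=\|Z_t-\mathrm E(Z_t)\|^2=\frac r2\left(1-\frac1m\right).$$
Thus $d_1/c\to1/2$ as $m\to\infty$. $\square$

## 8 Conclusions

A 2-step exchangeable specification for a sequence of covariance matrices may be made directly and checked at once. It is coherent exactly when $c\ge\|e\|^2$, $d_1\ge0$ and $d_0-c\ge2|d_1-c|$. This allows beliefs which no 1-dependent model can express. For quadratic products, adding the trace condition gives a complete check when neighbouring products are non-negatively correlated, or when the dimension is at most two. Further constraints appear for products in three dimensions, and for three steps in every dimension.

We have not found the whole coherent region for three steps when $d_1<c<d_2$, or the whole product coherent region for two steps when $d_1<c$ and $e$ has rank at least three. In these cases Theorem 5 gives a safe choice of $d_0$. We have also treated one sequence at a time. A joint specification for several sequences, or for the vectors together with their products, must meet these requirements and may be subject to others.

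## Appendix

### A cosine sum over the cubes

We prove the existence of a distribution satisfying (10), following the method of Kamae and Mendès France (1978).

Suppose that there is none. Then the convex hull of the functions $\cos k\lambda$, for positive cubes $k$, is disjoint from the open convex set of continuous functions on the circle which exceed $-\varepsilon$ everywhere. By the Hahn–Banach theorem, a non-zero measure $\mu$ separates the two sets. The second set is closed under the addition of non-negative functions, so we may take $\mu$ to be a probability measure. Then
$$\int\cos k\lambda\,d\mu(\lambda)\le-\varepsilon\qquad\text{for every positive cube }k .$$

Fix $Q$, and average the integrand over $k=(Q!\,j)^3$ for $j=1,\dots,N$. If $\lambda/2\pi$ is irrational, the average tends to zero as $N\to\infty$, by Weyl's equidistribution theorem. If $\lambda/2\pi$ is rational with denominator at most $Q$, the average is 1. Elsewhere it is at least $-1$.

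By Fatou's lemma, $\mu$ gives mass at least $\varepsilon$ to the set where $\lambda/2\pi$ is rational with least denominator greater than $Q$. These sets decrease to the empty set as $Q\to\infty$, which is a contradiction.

## References

Aldous, D., D. Lanoue and J. Salez (2015). The compulsive gambler process. *Electronic Journal of Probability* 20. arXiv:1406.1214.

Cao, L., D. McLaren and S. Plosker (2020). The complete positivity of symmetric tridiagonal and pentadiagonal matrices. arXiv:2009.05100.

Emery, X. and C. Lantuéjoul (2026). On the compatibility between the spatial moments and the codomain of a real random field. arXiv:2602.03740.

Fawzi, H., J. Gouveia, P. A. Parrilo, R. Z. Robinson and R. R. Thomas (2015). Positive semidefinite rank. *Mathematical Programming* 153.

Frenkel, P. E. and M. Weiner (2014). On vector configurations that can be realized in the cone of positive matrices. *Linear Algebra and its Applications* 459.

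Holroyd, A. E. and T. M. Liggett (2015). Symmetric 1-dependent colorings of the integers. *Electronic Communications in Probability* 20.

Holroyd, A. E. and T. M. Liggett (2016). Finitely dependent coloring. *Forum of Mathematics, Pi* 4.

Holroyd, A. E., O. Schramm and D. B. Wilson (2017). Finitary coloring. *Annals of Probability* 45.

Janson, S. (2015). On degenerate sums of $m$-dependent variables. *Journal of Applied Probability* 52. arXiv:1312.1563.

Kamae, T. and M. Mendès France (1978). Van der Corput's difference theorem. *Israel Journal of Mathematics* 31.

Kaykobad, M. (1987). On nonnegative factorization of matrices. *Linear Algebra and its Applications* 96.

Kuna, T., J. L. Lebowitz and E. R. Speer (2007). Realizability of point processes. *Journal of Statistical Physics* 129. arXiv:math-ph/0612075.

Laurent, M. and T. Piovesan (2015). Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. *SIAM Journal on Optimization* 25. arXiv:1312.6643.

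Maxfield, J. E. and H. Minc (1962). On the matrix equation $X'X=A$. *Proceedings of the Edinburgh Mathematical Society* 13.

Motzkin, T. S. and E. G. Straus (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17.

Wilkinson, D. J. and M. Goldstein (1995). Bayes linear covariance matrix adjustment for multivariate dynamic linear models. arXiv preprint, June 1995.
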